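# The Duality Gap of Diffusion Policy Search under a Denoising-Loss Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion policy can be trained by maximizing its value subject to a budget on its denoising loss. The strong duality theorem behind this method concerns a cross-entropy constraint, for which the denoising loss is substituted afterwards. We determine how much duality survives the substitution, for one state, continuous rewards in $[0,1]$ on $\mathbb R^d$, and denoisers of unlimited capacity.

With $T$ Gaussian denoising steps, the primal value $P$ and the dual value $D$ satisfy $P\ge 2^{1-T}D^T$. The exponent $T$ is optimal for every noise schedule, positive loss weighting and dimension. Strong duality therefore fails for every $T\ge2$, even with nearly Gaussian data and arbitrarily small budgets. In fixed dimension, the worst-case gap tends to $1$ as $T\to\infty$.

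In continuous time, with compactly supported data and a continuous positive weight $w$, the answer depends on the dimension. For $d\ge2$, strong duality holds for every $w$. For $d=1$ and $w$ nonincreasing in the signal-to-noise ratio, the worst-case ratio $D/P$ is exactly $\max w/\min w$.

## 1 Introduction

Offline reinforcement learning (RL) has to improve on a behavior policy while staying close to the data that this policy produced. Constrained policy search does so by maximizing return under a divergence constraint (Peters et al., 2010; Peng et al., 2019). Diffusion models are attractive policies for this purpose because they can represent multimodal behavior (Wang et al., 2023).

DiffCPS (He et al., 2023) solves the constrained problem with a primal-dual method. Its Theorem 3.7 gives strong duality for a cross-entropy constraint, assuming bounded rewards, Slater's condition, and state frequencies that do not depend on the policy. Its Proposition 3.8 then replaces the cross-entropy by the denoising loss, and its Theorem 3.11 attributes the remaining gap to approximation and optimization error. This suggests that a large enough network would close the gap for the problem that is actually trained.

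We show that it need not. The denoising loss is measured on noised data, whereas the reward is earned along the sampler's own trajectories. Changes to different denoising steps therefore add in cost but can multiply in benefit. This happens with a single state, where the assumptions of the duality theorem hold. Our results leave that theorem intact and show how far it extends to the denoising loss.

We make three contributions, all for one state and unlimited capacity.

1. For $T$ steps, we prove that $P$ can be of order $D^T$ and no smaller. No choice of schedule or positive loss weights improves the exponent.
2. In continuous time with $d\ge2$, compactly supported data and any continuous positive weight, we prove that the optimal regret is log-convex in the budget. Strong duality follows even when the loss is not the evidence lower bound (ELBO).
3. In the same setting with $d=1$, we find the exact worst-case ratio $D/P$ for nonincreasing weights. Among these, only the ELBO weighting always gives strong duality.

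## 2 Preliminaries

**Notation.** An *instance* consists of a behavior policy $\pi_b$ on $\mathbb R^d$ and a continuous reward $Q:\mathbb R^d\to[0,1]$. We write $A\sim\pi_b$, and $\xi,\xi_1,\xi_2,\dots$ for independent standard Gaussian vectors. Superscripts on actions denote diffusion steps, and $e_1$ is the first coordinate vector.

### 2.1 Constrained Policy Search with a Loss Budget

With one state, the normalized return $J(f)$ of a policy $f$ is the mean of $Q$ at its action. Its *cost* $C(f)$ is its denoising loss minus the smallest possible denoising loss. We consider only policies of finite cost. For a budget $\kappa>0$, put

$$P(\kappa)=\sup\{J(f):C(f)\le\kappa\},\qquad D(\kappa)=\inf_{\lambda\ge0}\sup_f\big[J(f)+\lambda(\kappa-C(f))\big].$$

The optimal denoiser has cost zero, so Slater's condition holds. The following description of the dual value is standard.

**Lemma 2.1.** *$D(\kappa)$ is the supremum of $\theta J(f)+(1-\theta)J(g)$ over policies $f,g$ and $\theta\in[0,1]$ with $\theta C(f)+(1-\theta)C(g)\le\kappa$. In particular,*

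$$D(\kappa)\ge(\kappa/\kappa')\,P(\kappa')\qquad\text{for }\kappa'\ge\kappa.\tag{1}$$

### 2.2 Diffusion Policies

**Finitely many steps** (Ho et al., 2020). A *design* consists of a schedule $\beta_1,\dots,\beta_T\in(0,1)$, weights $w_i>0$, and noise levels $\sigma_1\ge0$ and $\sigma_2,\dots,\sigma_T>0$. Let $\alpha_i=1-\beta_i$ and $\bar\alpha_i=\prod_{j\le i}\alpha_j$. Let $p_i$ be the density of $x^i=\sqrt{\bar\alpha_i}A+\sqrt{1-\bar\alpha_i}\,\xi$. Given Borel noise predictors $\epsilon_i$, the policy draws $a^T\sim\mathcal N(0,I)$, sets

$$a^{i-1}=f_i(a^i)+\sigma_i\xi_i,\qquad f_i(x)=\frac1{\sqrt{\alpha_i}}\Big(x-\frac{\beta_i\,\epsilon_i(x)}{\sqrt{1-\bar\alpha_i}}\Big),$$

and plays $a^0$. The loss $\sum_iw_i\mathbb E|\xi-\epsilon_i(x^i)|^2$ is minimized by $\epsilon_i^*(x)=\mathbb E[\xi\mid x^i=x]$. If $f_i^*$ is the corresponding mean, then by orthogonality

$$C(f)=\sum_{i=1}^Tc_i\int|f_i-f_i^*|^2p_i\,dx,\qquad c_i=\frac{w_i\alpha_i(1-\bar\alpha_i)}{\beta_i^2}.\tag{2}$$

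DiffCPS uses $T=5$, $w_i=1/T$ and $\sigma_i^2=\beta_i$.

**Continuous time.** Here we assume that $\pi_b$ has compact support. We use the signal-to-noise ratio $s$ as time (Kingma et al., 2021; Montanari, 2023). Sampling stops at a finite ratio, which we make equal to $1$ by rescaling the actions.

The noised data are $Y_s=sA+W_s$, with $W$ a Brownian motion. They solve $dY_s=m(s,Y_s)ds+dB_s$, where $m(s,y)=\mathbb E[A\mid Y_s=y]$ and $B$ is a Brownian motion.

A policy is any bounded Borel drift $b(s,y)$ that is Lipschitz in $y$, uniformly in $s$. The bounds may depend on the policy. It runs $dY_s=b(s,Y_s)ds+dB_s$ from $Y_0=0$ and plays $Y_1$. We write $\mathbb P^b,\mathbb E^b$ for its law and expectation, and omit the superscript when $b=m$. For a continuous weight $w:[0,1]\to(0,\infty)$, the loss is $\frac12\int w(s)\,\mathbb E|b(s,Y_s)-A|^2ds$. Hence

$$C(b)=\frac12\int_0^1w(s)\,\mathbb E|b-m|^2(s,Y_s)\,ds.$$

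The ELBO weighting is $w\equiv1$. In that case Girsanov's theorem gives $C(b)=D_{\rm KL}(\mathbb P\|\mathbb P^b)$ (Song et al., 2021).

## 3 Methodology

We first describe the obstruction (Section 3.1). We then measure it for finitely many steps (Section 3.2) and in continuous time (Section 3.3). All proofs are in Appendix A.

### 3.1 Can a sampler mix two denoisers?

By Lemma 2.1, the dual problem may toss one coin and then follow one of two denoisers throughout. A sampler cannot do this directly, since it remembers only its current position.

Informally, suppose that the first of two steps sends a fraction $v_2$ of the samples to a region that the data rarely visit. The second step redirects a fraction $v_1$ of that region to a rewarding action. In suitable units the cost is $v_1+v_2$, because (2) charges the second step according to the data, however many samples use it. The reward is about $v_1v_2$. Halving the budget thus quarters the primal value but only halves the dual value. To turn this into an example, we must force the sampler to use all $T$ steps and exclude every shortcut.

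### 3.2 Duality with $T$ Denoising Steps

**Theorem 3.1.** *For every $T$-step design, instance and $\kappa>0$,*

$$P(\kappa)\ge2^{1-T}D(\kappa)^T.$$

*In particular, strong duality holds for $T=1$.*

For the converse, let $\phi(v)$ be the standard Gaussian measure of the centered ball in $\mathbb R^d$ of volume $(2\pi)^{d/2}v$. Define

$$\Phi(k)=\max\Big\{\min(v_T,1)\prod_{i=1}^{T-1}\phi(v_i):\ v_i\ge0,\ \sum_{i=1}^Tv_i\le k\Big\}.$$

This function does not depend on the design. It is a limit of value functions for every design.

**Proposition 3.2.** *Fix $T\ge2$, $d\ge1$ and a design. There are instances indexed by $n$, with $1$-Lipschitz rewards and with $\pi_b$ within total variation $O(1/n)$ of $\mathcal N(0,I)$, such that for $F=c_T\log^4n$ and some $\varepsilon_n\to0$:*

1. *$P(Fk)\le\Phi((1+\varepsilon_n)k)+O((1+k)/n)$, uniformly in $k>0$;*
2. *$\liminf_nP(Fk)\ge\Phi(k)$ for each $k>0$.*

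**Theorem 3.3.**

1. *For $T\ge2$ and $d\ge1$ there is a constant $K=K(T,d)$ with the following property. For every design and every sufficiently small $\delta>0$, there are an instance and a budget $\kappa=O(\delta\log^4(1/\delta))$ with*
$$D(\kappa)\ge\delta\qquad\text{and}\qquad P(\kappa)\le(K\delta)^T.$$
*The reward is $1$-Lipschitz, and $\pi_b$ is within total variation $\delta^T$ of $\mathcal N(0,I)$. The threshold on $\delta$ and the constant in $O(\cdot)$ may depend on $T$, $d$ and the design.*

2. *Fix $d\ge1$ and $\varepsilon>0$. For all sufficiently large $T$, every $T$-step design has an instance and a budget with $D(\kappa)-P(\kappa)\ge1-\varepsilon$.*

### 3.3 Duality in Continuous Time

The instances in Theorem 3.3 depend on the design, so they do not settle the continuous-time problem. There the sampler can move samples arbitrarily fast, and the outcome is different.

**Definition 3.4.** A *jump* at time $s\in(0,1)$ consists of a continuous, compactly supported function $\psi\ge0$ and a map $\Psi(y)=\gamma y+y_0$ with $\gamma>0$. It moves a sample from $y$ to $\Psi(y)$ with probability $1-e^{-\psi(y)}$. Its *charge* is $w(s)\mathbb E\psi(Y_s)$. An *extended policy* is a drift together with finitely many jumps at distinct times. Its cost is the cost of the drift plus the charges.

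**Proposition 3.5.** *Let $d\ge2$. For every extended policy and every $\varepsilon>0$, there is an ordinary policy whose return differs by at most $\varepsilon$ and whose cost is larger by at most $\varepsilon$.*

Averaging two drifts costs less than averaging their costs. The saving pays exactly for jumps that turn the averaged sampler into the geometric mean of the two path laws, with the missing mass sent to a nearly optimal action. This gives the next theorem.

**Theorem 3.6.** *In the continuous-time setting of Section 2.2, let $d\ge2$. For every weight and instance, the regret $\mathcal R(\kappa)=\sup Q-P(\kappa)$ satisfies*

$$\mathcal R(\theta\kappa_1+(1-\theta)\kappa_2)\le\mathcal R(\kappa_1)^\theta\,\mathcal R(\kappa_2)^{1-\theta}\qquad(\kappa_1,\kappa_2\ge0,\ 0<\theta<1).$$

*Consequently $P(\kappa)=D(\kappa)$ for all $\kappa>0$.*

On the line, a sample cannot go around the data that lie in its way. Crossing them has a fixed cost, which can produce a gap.

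**Theorem 3.7.** *In the continuous-time setting of Section 2.2, let $d=1$ and fix $w$. Taking the supremum over instances with $Q\not\equiv0$ and budgets $\kappa>0$,*

$$\frac{w(0)}{\min w}\le\sup\frac{D(\kappa)}{P(\kappa)}\le\frac{\max w}{\min w}.$$

*If $w$ is nonincreasing, the two bounds agree. For such $w$, strong duality holds on all instances if and only if $w$ is constant.*

## 4 Consequences for DiffCPS

**Network capacity.** Theorem 3.3 persists for any class of means that is dense in $\prod_iL^2(p_i)$. Indeed, convergence in this space gives almost-everywhere convergence along a subsequence. By induction, the densities of $a^T,\dots,a^1$ then converge in $L^1$, and so $J$ converges. Both $J$ and $C$ are therefore continuous. Restricting to a dense class leaves $D$ unchanged and can only lower $P$.

**The Lagrange multiplier.** When $P<D$, exact Lagrangian maximization followed by a gradient step on $\lambda$, projected onto $[0,\infty)$, has no fixed point. A fixed point $(f,\lambda)$ would satisfy $C(f)\le\kappa$ and $\lambda(\kappa-C(f))=0$. This would give $D\le J(f)\le P$.

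**The simplified loss.** Consider the unweighted noise-prediction loss with a constant noise rate, stopped at signal-to-noise ratio $S$. Before rescaling it has $w(s)\propto1/(1+s)$ on $[0,S]$. Its worst-case ratio $D/P$ in continuous time is thus $1+S$ for $d=1$, and $1$ for $d\ge2$.

**Limitations.** The examples put small amounts of data far from the origin, so they do not cover actions clipped to a fixed box. Theorem 3.6 uses drifts with arbitrarily large Lipschitz constants.

The number of states also matters. With finitely many states of fixed frequencies, placing an example at one state and zero reward elsewhere preserves $D/P$. With a fixed atomless state distribution and a budget averaged over states, the state can serve as the coin of Section 3.1. Our examples then bear only on per-state budgets, such as the one in Eq. (1) of He et al. (2023).

## 5 Related Work

**Duality in constrained learning.** Paternain et al. (2019) prove strong duality for constraints that are linear in the occupation measure. He et al. (2023) adapt their argument to the cross-entropy. Khalafi et al. (2024) prove strong duality for diffusion training in which the objective and the constraints are all forward KL divergences or denoising losses. Khalafi et al. (2025) treat reward constraints with a reverse KL objective. Our problem pairs a reward of the sampler with a denoising loss on data, and we know of no earlier determination of its gap.

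The purification used in Theorem 3.1 follows Dvoretzky et al. (1951). Gaining convexity by allowing probability mass to be lost is familiar from geometric programming for Markov decision processes (Cubuktepe et al., 2017).

**Diffusion objectives.** Kingma and Gao (2023) show that monotone weightings, our nonincreasing $w$, are ELBOs under data augmentation. Theorem 3.7 shows that this is not enough for strong duality. Montanari and Vu (2025) construct drifts with nearly optimal denoising loss that sample badly. Our upper bound in Theorem 3.7, including the ELBO case, is a short consequence of Doob's $h$-transform. The mixture drift in its lower bound is a Markovian projection (Gyöngy, 1986).

**Singular transport.** A Fokker–Planck equation whose drift is charged against a fixed measure also arises in the Kipnis–Marchioro–Presutti model of heat conduction. Heydecker (2026) constructs singular trajectories of finite cost for that equation when $d\ge2$. Proposition 3.5 is a version of this phenomenon. We prove it directly because Theorem 3.6 needs the particular charge $w\,\mathbb E\psi$. The crossing cost in Theorem 3.7 has an analogue in the traveling pulses studied by Zarfaty and Meerson (2016).

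## 6 Conclusion

Replacing the cross-entropy by the denoising loss can destroy strong duality at unlimited capacity. In the one-state problem with $T$ steps, the primal value can be as small as the $T$-th power of the dual value, up to constants. In continuous time the gap vanishes for $d\ge2$. For $d=1$ we have determined the worst-case ratio for nonincreasing weights. The exact ratio for general weights on the line, and the finite-step gap for clipped actions, remain open.

## 7 Impact Statement

This work is theoretical and involves no data or experiments. It identifies conditions under which a training guarantee for offline RL does and does not apply.

## Appendix A: Proofs

### A.1 Lemma 2.1

Let $M$ be the stated supremum. Averaging the Lagrangian at $f$ and $g$ shows that $M\le D(\kappa)$.

Suppose that $C(g)<\kappa<C(f)$. The mixture of cost exactly $\kappa$ gives

$$\frac{J(f)-M}{C(f)-\kappa}\le\frac{M-J(g)}{\kappa-C(g)}.$$

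Let $\lambda$ be the infimum of the right side over all $g$ with $C(g)<\kappa$. It is nonnegative, and it is finite because a policy of cost zero exists. Every policy then satisfies $J+\lambda(\kappa-C)\le M$, so $D(\kappa)\le M$. Mixing with the policy of cost zero gives (1). ∎

### A.2 Theorem 3.1

We use Lyapunov's convexity theorem: for every integrable $G:\mathbb R^d\to\mathbb R^2$ and $\theta\in[0,1]$, there is a Borel set $E$ with $\int_EG=\theta\int G$.

Take $f,g,\theta$ as in Lemma 2.1. Consider the randomized sampler that, independently at each step, uses $f_i$ with probability $\theta$ and $g_i$ otherwise. Its average cost is at most $\kappa$. Since $0\le Q\le1$, its return is at least

$$\theta^TJ(f)+(1-\theta)^TJ(g)\ge(\theta J(f))^T+((1-\theta)J(g))^T\ge2^{1-T}\big(\theta J(f)+(1-\theta)J(g)\big)^T.$$

We remove the coins one at a time. With the other steps fixed, $a^i$ has a density $q_i$. Let $V(y)$ be the expected reward when the mean of step $i$ is $y$. Apply Lyapunov's theorem to

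$$G=\Big(q_i\,(V\circ f_i-V\circ g_i),\ \ p_i\,\big(|f_i-f_i^*|^2-|g_i-f_i^*|^2\big)\Big).$$

Using $f_i$ on $E$ and $g_i$ elsewhere preserves both the return and the cost. After $T$ replacements we have an ordinary feasible policy. Taking the supremum over $f,g,\theta$ proves the theorem. ∎

### A.3 Proposition 3.2

Limits are taken as $n\to\infty$. Constants may depend on $T$, $d$ and the design.

**The instance.** Put $\ell=\log n$ and

$$R_{T-1}=\ell^2,\qquad R_{i-1}=(nR_i)^{d+1}\quad(1\le i<T).$$

Thus $F=c_TR_{T-1}^2$. For $1\le i<T$, define $\rho_i$ by

$$c_iR_{i-1}^2\,\rho_i\,(2\pi\sigma_{i+1}^2)^{d/2}=F.$$

All the $R_i$ and $1/\rho_i$ are bounded by polynomials in $n$. Let $\nu_i$ be the measure whose image under $x\mapsto\sqrt{\bar\alpha_i}\,x$ has density

$$\rho_i\big(\mathbf 1\{|x|\le2nR_i\}+n\,\mathbf 1\{|x|\le R_i\}\big).$$

Its mass is $O(\rho_i(nR_i)^d)=O(1/n)$. Let $\pi_b$ be $\sum_i\nu_i$ plus the multiple of $\mathcal N(0,I)$ that makes the total mass one. Let $Q(x)=\min\{1,(|x|-R_0)_+\}$.

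**The densities.** For $1\le i<T$, the following bounds hold uniformly in $x$:

$$\begin{aligned}p_i(x)&\ge n\rho_i/3&&\text{if }|x|\le R_i,\\ p_i(x)&\ge(1-o(1))\rho_i&&\text{if }|x|\le nR_i,\\ p_i(x)&\le(1+o(1))\rho_i&&\text{if }|x|\ge R_i+\ell.\end{aligned}\tag{3}$$

The first two follow by convolving the two balls of $\nu_i$, whose radii tend to infinity, with a fixed Gaussian.

For the third, the outer ball of $\nu_i$ contributes at most $\rho_i$. Each $\nu_j$ with $j<i$ contributes $O(n\rho_j)=o(\rho_i)$, because $R_{j-1}\ge nR_{i-1}$. Each $\nu_j$ with $j>i$ is supported within radius $O(\sqrt{R_i})$. These components, the inner ball of $\nu_i$, and the Gaussian component contribute only Gaussian tails at distance at least $\ell$. Such tails are smaller than every power of $1/n$, and hence are $o(\rho_i)$.

The forward process preserves $\mathcal N(0,I)$. So $p_T$ is at least $1-o(1)$ times the standard Gaussian density.

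**The optimal denoiser.** Jensen's inequality and Bayes' rule give

$$|\epsilon_i^*(x)|^2\le2\log\mathbb E\big[e^{|\xi|^2/2}\mid x^i=x\big]=2\log\frac{(2\pi(1-\bar\alpha_i))^{-d/2}}{p_i(x)}.$$

Let $B_T=\{|x|\le\ell\}$, and let $B_i=\{|x|\le nR_i\}$ for $1\le i<T$. The lower bounds on the densities give $|f_T^*|=O(\ell)$ on $B_T$ and $|f_i^*|=O(nR_i)$ on $B_i$. Hence

$$\sup_{B_i}|f_i^*|=o(R_{i-1})\qquad(1\le i\le T).\tag{4}$$

Let $\Lambda_T=\mathcal N(0,I)$. For $1\le i<T$, let $\Lambda_i$ be Lebesgue measure divided by $(2\pi\sigma_{i+1}^2)^{d/2}$. Under any policy, the law of $a^i$ is at most $\Lambda_i$. By the choice of $\rho_i$,

$$c_iR_{i-1}^2\,p_i(x)\,dx\ge(1-o(1))\,F\,\Lambda_i(dx)\qquad\text{on }B_i.\tag{5}$$

**Part 1.** Let $C(f)\le Fk$, and let $Fv_i$ be the cost of step $i$. Define

$$O_i=\{x\in B_i:|f_i(x)|\ge R_{i-1}-\ell\},\qquad N_i=\{x\in B_i:|f_i(x)|\ge nR_{i-1}/2\}.$$

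For $i<T$, let $O_i'=O_i\cap\{|x|\le R_i\}$. Markov's inequality and (3)–(5) give

$$\Lambda_i(O_i)\le(1+\varepsilon_n)v_i,\qquad\Lambda_i(N_i)=O(k/n^2),\qquad\Lambda_i(O_i')=O(k/n),$$

where $\varepsilon_n\to0$ does not depend on $f$ or $k$. Therefore, outside an event of probability $O((1+k)/n)$:

- $a^T\in B_T$, and $\sigma_i|\xi_i|\le\ell$ for every $i$;
- no $a^i$ lies in $N_i$ or $O_i'$.

Assume these conditions. Downward induction gives $a^i\in B_i$ for every $i\ge1$, since $nR_{i-1}/2+\ell\le nR_{i-1}$.

Suppose also that $Q(a^0)>0$. Then $|a^0|>R_0$, so $a^1\in O_1$. As $a^1\notin O_1'$, we get $|a^1|>R_1$, and so $a^2\in O_2$. Continuing upward, $a^i\in O_i$ for every $i$.

For $i<T$, the conditional law of $a^i$ given the earlier samples is Gaussian with covariance $\sigma_{i+1}^2I$. Among sets of a given volume, the ball about its mean has the largest probability. So the conditional probability of $O_i$ is at most $\phi(\Lambda_i(O_i))$. It follows that

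$$J(f)\le\Lambda_T(O_T)\prod_{i<T}\phi(\Lambda_i(O_i))+O\Big(\frac{1+k}n\Big)\le\Phi((1+\varepsilon_n)k)+O\Big(\frac{1+k}n\Big).$$

**Part 2.** Fix $v_i\ge0$ with $\sum_iv_i<k$ and $v_T<1$. Let $z_i=(R_i+2\ell)e_1$ for $0\le i<T$. For $1\le i\le T$, let $U_i$ be a ball with $\Lambda_i(U_i)=v_i$, centered at $z_i$ if $i<T$ and at the origin if $i=T$. The radii of these balls do not depend on $n$.

Set $f_i=z_{i-1}$ on $U_i$ and $f_i=f_i^*$ elsewhere. By (3), (4) and $\int_{U_T}p_T=v_T+o(1)$, step $i$ costs at most $F(v_i+o(1))$. The policy is therefore feasible for large $n$.

It visits $U_T,\dots,U_1$ with probability $v_T\prod_{i<T}\phi(v_i)$. It then receives reward $1$ with probability $1-o(1)$. Taking the supremum over $v$ proves the claim. ∎

### A.4 Theorem 3.3

If the ball defining $\phi(v)$ has radius $r$, then $\phi'(v)=e^{-r^2/2}$. So $\phi$ is concave and $\phi(v)\le v$. The inequality of arithmetic and geometric means gives

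$$\Phi(k)\le(k/T)^T,\qquad\Phi(k)\le\phi\big(k/(T-1)\big)^{T-1}.\tag{6}$$

Define $v_*$ by $\phi(v_*)=1-1/T$.

**Part 1.** Put $v=\max(1,v_*)$ and $K=3v$. Then $\Phi(Tv)\ge(1-1/T)^{T-1}\ge1/e$. Apply Proposition 3.2 with $n=\lceil\delta^{-T-1}\rceil$ and $\kappa=2.9\,\delta\,FTv$. For small $\delta$, (1) and (6) give

$$D(\kappa)\ge2.9\,\delta\,P(FTv)\ge2.9\,\delta\,(1/e-o(1))\ge\delta,$$

$$P(\kappa)\le\big(2.9(1+\varepsilon_n)v\delta\big)^T+O(\delta^{T+1})\le(K\delta)^T.$$

The bounds on $\kappa$ and on total variation follow from the choice of $n$.

**Part 2.** For fixed $d$, the Gaussian tail satisfies $-\log(1-\phi(v))\sim r^2/2$, and $r^2$ is proportional to $v^{2/d}$. Hence $1-\phi(tv_*)=T^{-t^{2/d}+o(1)}$ for fixed $t>0$ as $T\to\infty$.

Fix $\zeta\in(0,1)$ and put

$$k=(1-\zeta)(T-1)v_*,\qquad k'=1+(1+\zeta)(T-1)v_*.$$

By (6), $\Phi(k)\to0$. Also $\Phi(k')\ge\phi((1+\zeta)v_*)^{T-1}\to1$. For each $T$ and each design, Proposition 3.2 and (1) give

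$$\liminf_n\big[D(Fk)-P(Fk)\big]\ge\frac k{k'}\Phi(k')-\Phi(k).$$

The right side does not depend on the design, and it tends to $(1-\zeta)/(1+\zeta)$. Taking $\zeta$ small finishes the proof. ∎

### A.5 Proposition 3.5

We have $m=\nabla\log Z$, where $Z(s,y)=\int e^{a\cdot y-s|a|^2/2}\pi_b(da)$. Since $\pi_b$ has compact support, $m$ and all its derivatives are bounded. The transition density of $\mathbb P$ from time $s_0$ to time $s_1$ is the continuous function

$$k(y,x)=\frac{Z(s_1,x)}{Z(s_0,y)}\,\mathcal N\big(x;y,(s_1-s_0)I\big).$$

We first record Doob's transform in the form we need.

**Lemma A.1.** *Let $H>0$ be smooth and constant outside a compact set. Put $h(s,y)=\mathbb E[H(Y_{s_1})\mid Y_s=y]$ on $[s_0,s_1]$. The drift $m+\nabla\log h$ is bounded and uniformly Lipschitz in $y$. Its transition density from $s_0$ to $s_1$ is $k(y,x)H(x)/h(s_0,y)$. Its cost on this interval is at most*

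$$\max_{[s_0,s_1]}w\cdot\big(\log\mathbb EH(Y_{s_1})-\mathbb E\log H(Y_{s_1})\big).$$

*Proof.* The function $h$ solves the backward Kolmogorov equation. It has bounded first and second spatial derivatives, and $h\ge\min H>0$. Under $\mathbb P$, Itô's formula gives

$$d\log h=\nabla\log h\cdot dB-\tfrac12|\nabla\log h|^2ds.$$

Girsanov's theorem now gives the transition density. Taking expectations shows that the unweighted cost is $\mathbb E\log h(s_0,Y_{s_0})-\mathbb E\log H(Y_{s_1})$. Apply Jensen's inequality to the first term. ∎

To prove the proposition, it suffices to remove one jump $(\psi,\Psi)$, at time $s_1$ say, since the result is again an extended policy. We may take $\psi$ smooth, because a uniformly small change of $\psi$ changes the return and the charge by little. Put $\tau=1-e^{-\psi}$.

For $s\ge s_1$ before the next jump, let $V(s,x)$ be the expected reward from $(s,x)$, counting only jumps after $s_1$. This function is bounded and continuous. Indeed, $Q$ and the jump data are continuous, and solutions of a Lipschitz SDE depend continuously on their initial time and position. The original return is the mean, just before the jump, of the continuous function

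$$U(x)=(1-\tau(x))V(s_1,x)+\tau(x)V(s_1,\Psi(x)).$$

We delete the jump and overwrite the drift on $[s_0,s_1+r]$, where $s_0=s_1-\Delta$ and the interval contains no other jump. The construction uses a lattice $\ell\mathbb Z^d$. We let $r\to0$, then $\ell\to0$, then $\Delta\to0$.

**Gathering.** Let $\zeta_r$ be a smooth probability density supported in $\{|x|\le r\}$. On $[s_0,s_1]$, use Lemma A.1 with

$$H(x)=1-\tau(x)+\sum_z\ell^d\tau(z)\zeta_r(x-z).$$

Here $z$ runs over the finitely many lattice points with $\tau(z)>0$.

We have $-\log H\le\psi$. The density of $Y_{s_1}$ is continuous, so $\mathbb EH(Y_{s_1})\to1$ by convergence of Riemann sums. In the iterated limit, the cost on $[s_0,s_1]$ is thus at most $w(s_1)\mathbb E\psi(Y_{s_1})$, which is the charge of the jump.

**Carrying.** For $0\le t\le r$, put $z_t=z+(t/r)(\Psi(z)-z)$. Distinct centers remain at least $\min(1,\gamma)\ell$ apart. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|x|\le2\}$ and $0$ on $\{|x|\ge3\}$. At time $s_1+t$, use the drift

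$$\sum_z\chi\Big(\frac{x-z_t}r\Big)\big[\dot z_t-K(x-z_t)\big],\qquad K=r^{-9/4}.$$

For small $r$ the summands have disjoint supports. The drift has size $O(r^{-5/4})$ and is supported on a set of volume $O(r^d)$. Both $m$ and the density of $Y_s$ for $s\ge s_1$ are bounded. So this phase costs $O(r+r^{d-3/2})$, which tends to zero because $d\ge2$.

Consider a sample that starts within $r$ of a center $z$. Until its offset from $z_t$ reaches length $2r$, that offset equals $e^{-Kt}$ times its initial value, plus

$$\int_0^te^{-K(t-u)}dB_u=e^{-Kt}B_t+K\int_0^te^{-K(t-u)}(B_t-B_u)\,du.$$

Here $B$ is restarted at $s_1$. Let $[B]$ be its Hölder seminorm of exponent $0.48$ on $[0,1]$, which is almost surely finite. The last display has length at most $2[B]K^{-0.48}=2[B]r^{1.08}$. With probability tending to one, the sample therefore ends within $2r$ of $\Psi(z)$.

Next consider a sample that starts at a fixed point outside the segments $[z,\Psi(z)]$. With probability tending to one, it never meets the support of the drift, and it moves by $o(1)$. The segments form a Lebesgue null set, again because $d\ge2$.

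**The return.** Condition on the position $y$ at time $s_0$. By Lemma A.1 and the last two paragraphs, as $r\to0$ the expected reward tends to

$$\frac{\int k(y,x)(1-\tau(x))V(s_1,x)\,dx+\sum_z\ell^dk(y,z)\tau(z)V(s_1,\Psi(z))}{\int k(y,x)(1-\tau(x))\,dx+\sum_z\ell^dk(y,z)\tau(z)}.$$

As $\ell\to0$, this tends to $\int k(y,x)U(x)\,dx$. Bounded convergence lets us average over $y$. The result is the mean of $U$ when $m$ replaces the original drift on $[s_0,s_1]$. With the same Brownian motion, this replacement moves the position at $s_1$ by $O(\Delta)$. Letting $\Delta\to0$ recovers the original return. ∎

### A.6 Theorem 3.6

Let $g=\sup Q-Q\ge0$ and $G(b)=\mathbb E^bg(Y_1)$. Given policies $b_1,b_2$ and $\theta\in(0,1)$, put

$$b=\theta b_1+(1-\theta)b_2,\qquad c=\tfrac12\theta(1-\theta)|b_1-b_2|^2.$$

Then $\theta|b_1-m|^2+(1-\theta)|b_2-m|^2=|b-m|^2+2c$. Hence

$$C(b)+\int_0^1w(s)\,\mathbb Ec(s,Y_s)\,ds=\theta C(b_1)+(1-\theta)C(b_2).\tag{7}$$

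The same identity, inserted in Girsanov's formula, gives

$$\Big(\frac{d\mathbb P^{b_1}}{d\mathbb P}\Big)^\theta\Big(\frac{d\mathbb P^{b_2}}{d\mathbb P}\Big)^{1-\theta}=\frac{d\mathbb P^b}{d\mathbb P}\,e^{-\int_0^1c(s,Y_s)ds}.$$

By Hölder's inequality,

$$\mathbb E^b\Big[e^{-\int_0^1c(s,Y_s)ds}g(Y_1)\Big]\le G(b_1)^\theta G(b_2)^{1-\theta}.\tag{8}$$

We now build an extended policy whose cost and regret approach the left sides of (7) and (8).

Fix $\varepsilon>0$. With $\chi$ as in Section A.5, put

$$s_j=j/N,\qquad\psi_j(y)=\chi(y/N)\int_{s_{j-1}}^{s_j}c(s,y)\,ds\qquad(1\le j<N).$$

The function $c$ is bounded and uniformly Lipschitz in $y$. So along every continuous path, and boundedly,

$$\sum_j\psi_j(Y_{s_j})\to\int_0^1c\,ds,\qquad\sum_jw(s_j)\psi_j(Y_{s_j})\to\int_0^1wc\,ds.$$

Fix $N$ so large that replacing the integrals by these sums changes the left sides of (7) and (8) by at most $\varepsilon$. Choose $y^*$ with $g(y^*)<\varepsilon$. Choose $s'\in(s_{N-1},1)$ so close to $1$ that the drift $b$, started at $(s',y^*)$, has expected regret below $\varepsilon$.

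For large $L$, add to $b$ the jumps $(\psi_j,\ y\mapsto y+Le_1)$ at the times $s_j$. At time $s'$ add the jump

$$\psi'(y)=L\,\chi\big(6(y-Le_1)/L\big),\qquad\Psi'(y)=y^*+(y-Le_1)/L^2.$$

Its charge is at most $w(s')L\,\mathbb P(|Y_{s'}|\ge L/2)$, which tends to zero as $L\to\infty$. There are three kinds of sample.

- Samples that never jump contribute at most $\mathbb E^b[e^{-\sum_j\psi_j(Y_{s_j})}g(Y_1)]$ to the regret.
- Samples that take the last jump land within $1/L$ of $y^*$. They contribute at most $\varepsilon+o(1)$.
- Samples that take an earlier jump but not the last have probability $o(1)$. Indeed, with probability tending to one, the displacement due to drift and noise stays below $L/3$. A sample that has jumped then stays within $L/3$ of $Le_1$ until time $s'$. In that region every $\psi_j$ vanishes and $\psi'=L$.

Proposition 3.5 turns this extended policy into an ordinary one. As $\varepsilon$ and $b_1,b_2$ were arbitrary,

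$$\mathcal R(\kappa)\le\mathcal R(\kappa_1)^\theta\mathcal R(\kappa_2)^{1-\theta}\qquad\text{whenever }\kappa>\theta\kappa_1+(1-\theta)\kappa_2.$$

To reach $\kappa=\theta\kappa_1+(1-\theta)\kappa_2$ with $\kappa_1<\kappa_2$, apply this with $\theta'>\theta$ and let $\theta'\downarrow\theta$. The case $\kappa_1=\kappa_2$ is trivial.

A log-convex function is convex, so $P$ is concave and nondecreasing. Lemma 2.1 gives $P=D$. ∎

### A.7 Theorem 3.7

Write $\underline w=\min w$ and $\overline w=\max w$.

**Upper bound.** Take $b_1,b_2,\theta$ as in Lemma 2.1. Let $\mu_0,\mu_1,\mu_2$ be the laws of $Y_1$ under $m,b_1,b_2$. Girsanov's theorem and data processing give $D_{\rm KL}(\mu_0\|\mu_j)\le C(b_j)/\underline w$. For $0<t<\underline w/\overline w$, put

$$\mu=(1-t)\mu_0+t\big(\theta\mu_1+(1-\theta)\mu_2\big).$$

By convexity, $D_{\rm KL}(\mu_0\|\mu)<\kappa/\overline w$.

Approximate $d\mu/d\mu_0$ in $L^1(\mu_0)$ by smooth densities $H\ge1-t$ that are constant outside compact sets. The logarithm is Lipschitz on $[1-t,\infty)$, so $-\int\log H\,d\mu_0\to D_{\rm KL}(\mu_0\|\mu)$. Lemma A.1 on $[0,1]$ thus gives feasible policies whose returns tend to $\int Q\,d\mu$. Hence $P(\kappa)\ge t(\theta J(b_1)+(1-\theta)J(b_2))$, which proves the upper bound.

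**Lower bound: the instance.** Fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,1)$ with $w\ge(1-\varepsilon)w(0)$ on $[0,\delta]$. Choose $0<t_1<t_*<t_2<1$ with $w\le(1+\varepsilon)\underline w$ on $[t_1,t_2]$. For an integer $L\to\infty$, put

$$n=L^2,\qquad q=e^{-L},\qquad\eta=e^{-2L},\qquad\kappa=\eta\sqrt{\log L},\qquad M=(n+1)L,$$

$$\pi_b=(1-\eta)\,\mathrm{Dirac}(0)+\frac\eta n\sum_{j=1}^n\mathrm{Dirac}(jL),\qquad Q(y)=\min\{1,(y-M)_+\}.$$

**The primal value is small.** For a probability measure $\mathbb P'$, an event $E$ and $t>0$,

$$D_{\rm KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log t+(1-t)\mathbb P'(E).\tag{9}$$

This is the variational inequality $D_{\rm KL}(\mathbb P\|\mathbb P')\ge\mathbb E\log X+1-\mathbb E'X$, with $X=t$ on $E$ and $X=1$ elsewhere. Taking $t=\mathbb P(E)/\mathbb P'(E)$ gives

$$\mathbb P'(E)\ge\mathbb P(E)\exp\big(-1-D_{\rm KL}(\mathbb P\|\mathbb P')/\mathbb P(E)\big).\tag{10}$$

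Let $C(b)\le\kappa$. The event $E=\{Y_\delta\ge\delta L/2\}$ has $\mathbb P(E)\le2\eta=o(\kappa)$. Apply (9), with $t=\varepsilon$, to the paths on $[0,\delta]$. This gives

$$\mathbb P^b(E)\le\frac{(1+o(1))\kappa}{(1-\varepsilon)^2w(0)}.\tag{11}$$

A path outside $E$ that earns reward must cross, in order, all the disjoint wedges

$$\mathcal W_j=\{(s,y):\delta\le s\le1,\ |y/s-jL|<L/2\},\qquad1\le j\le n.$$

Put $k_j=\frac12\mathbb E\int(|b-m|^2\mathbf 1_{\mathcal W_j})(s,Y_s)\,ds$, so that $\sum_jk_j\le\kappa/\underline w$.

Start the sampler on the lower edge of $\mathcal W_j$ at any time $s_0\in[\delta,1]$. Let $x$ be the probability that it does not reach the upper edge by time $1$. We claim that

$$x\ge\frac1{4e}\,e^{-2nk_j/\eta}.\tag{12}$$

Let $E_j$ be the event that the path stays in $\mathcal W_j$ during $[s_0,1]$. Gaussian tail bounds give, for large $L$ and uniformly in $j$ and $s_0$,

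$$\mathbb P(E_j)\ge\frac\eta{2n},\qquad\mathbb P\big((s_0,Y_{s_0})\in\mathcal W_j\big)\le\frac{2\eta}n.$$

Define $\mathbb P'$ by Girsanov's formula, with drift $b$ on $\mathcal W_j\cap\{s\ge s_0\}$ and drift $m$ elsewhere. Then $D_{\rm KL}(\mathbb P\|\mathbb P')\le k_j$. So (10) gives

$$\mathbb P'(E_j)\ge\frac\eta{2en}\,e^{-2nk_j/\eta}.$$

On $E_j$, the measure $\mathbb P'$ agrees with the law that uses $m$ before $s_0$ and $b$ afterwards. In one dimension, two solutions of a Lipschitz SDE driven by the same Brownian motion cannot cross. A sample started inside the wedge at time $s_0$ therefore avoids the upper edge with probability at most $x$. Hence $\mathbb P'(E_j)\le2\eta x/n$, which proves (12).

By the strong Markov property and Jensen's inequality, the probability of crossing all the wedges is at most

$$\exp\Big(-\frac1{4e}\sum_je^{-2nk_j/\eta}\Big)\le\exp\Big(-\frac n{4e}\,e^{-2\kappa/(\underline w\eta)}\Big)=\exp\big(-L^{2-o(1)}\big)=o(\kappa).$$

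Together with (11), this shows that

$$P(\kappa)\le\frac{(1+o(1))\kappa}{(1-\varepsilon)^2w(0)}.\tag{13}$$

**The dual value is large.** We give a policy that moves mass $q$ to the reward and pays almost all its cost during $[t_1,t_2]$.

Let $a=\sqrt{2L/t_*}$. Put $\varphi(s)=as$ on $[0,t_2]$, and continue $\varphi$ linearly to $\varphi(1)=2M$. For large $L$, we have $\varphi(s)\ge as$ and $\dot\varphi=O(L^3)$. Define

$$\Gamma_s(y)=\exp\Big(\frac{\varphi(s)y}s-\frac{\varphi(s)^2}{2s}\Big),\qquad\varrho_s=\frac{q\Gamma_s}{1-q+q\Gamma_s},\qquad b(s,y)=\dot\varphi(s)\varrho_s(y).$$

This drift is bounded and uniformly Lipschitz in $y$. The mixture $(1-q)\mathcal N(0,s)+q\mathcal N(\varphi(s),s)$ solves its Fokker–Planck equation. By uniqueness it is the law of $Y_s$ under $\mathbb P^b$. Thus $J(b)\ge(1-o(1))q$.

The cost is at most the full loss. Separating the event $A\ne0$ gives

$$C(b)\le\frac12\int_0^1w(s)\,\mathbb E\,b(s,W_s)^2\,ds+O(\eta L^6),$$

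and the last term is $o(q)$.

On $[0,t_2]$, we have $b=\partial_y\log(1-q+q\Gamma_s)$, and $\Gamma_s(W_s)$ is a martingale. Itô's formula gives

$$\frac12\int_0^{t_2}\mathbb E\,b(s,W_s)^2ds=-\mathbb E\log\big(1-q+q\Gamma_{t_2}(W_{t_2})\big)\le-\log(1-q).$$

So the interval $[t_1,t_2]$ contributes at most $(1+\varepsilon+o(1))\underline wq$.

For the remaining times, use $\varrho_s^2\le(2q\Gamma_s)^u$, which holds for $0<u\le2$. The Gaussian moment formula gives

$$\mathbb E\varrho_s(W_s)^2\le4q\exp\Big((u-1)\Big(u\frac{\varphi(s)^2}{2s}-L\Big)\Big).$$

For $s\le t_1$, we have $\varphi(s)^2/(2s)\le Lt_1/t_*$, and we fix $u\in(1,2]$ with $ut_1<t_*$. For $s\ge t_2$, we have $\varphi(s)^2/(2s)\ge Lt_2/t_*$, and we fix $u<1$ with $ut_2>t_*$. In both cases the bound is $qe^{-\Omega(L)}$. Since $\dot\varphi^2=O(L^6)$, these times contribute $o(q)$.

For large $L$ we therefore have $C(b)\le\kappa':=(1+2\varepsilon)\underline wq$, and $\kappa'>\kappa$. By (1),

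$$D(\kappa)\ge\frac{(1-o(1))\kappa}{(1+2\varepsilon)\underline w}.$$

Divide this by (13), let $L\to\infty$, and then let $\varepsilon\to0$. This gives $\sup D/P\ge w(0)/\underline w$. ∎
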